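\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{proposition}[theorem]{PROPOSITION}

\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\U}{\mathbin{U}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eqv}{\leftrightarrow}
\newcommand{\reach}{\leadsto^{*}}
\newcommand{\reachp}{\leadsto^{+}}
\newcommand{\HALVE}{\mathrm{HALVE}}
\newcommand{\SPLIT}{\mathrm{SPLIT}}

\begin{document}

\title{A tree-style tableau for LTL with no loop check\\ and branches of polynomial length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-shaped tableaux for propositional linear time temporal logic (LTL) stop a branch by comparing it with its own history, and their branches can be exponentially long. Axiomatic proofs need no history, but the usual completeness arguments give them induction invariants of exponential size. We show that both costs can be avoided at once. From a formula $\phi$ we compute a valid formula with polynomially many distinct subformulas. When it is placed beside $\phi$ at the root, the classical propositional rules and one ordinary, conjunctively branching, modal rule decide the satisfiability of $\phi$. No rule looks at an ancestor, labels carry no annotations, and every branch has polynomial length. We deduce that the standard axiomatisation of LTL has polynomial-space proofs: every valid formula has a proof of polynomial height whose lines have polynomially many distinct subformulas, or polynomial length if the substitution rule is allowed. The main idea is that a stretch of time is either short enough to be halved repeatedly, or long enough for a temporal formula to compute the missing invariant along it.
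\end{abstract}

\section{Introduction}
\label{sec:intro}

The traditional tableaux for classical logic and for the modal logic K are trees of sets of formulas. Each rule looks at one label and is justified by the meaning of that label alone, so a failed tableau is a proof in the ordinary sense. Branches have polynomial length, so depth-first search runs in polynomial space \cite{Lad77}.

Satisfiability for LTL is PSPACE-complete \cite{SC85}, as it is for K, and one might hope for a tableau of the same kind. Reynolds \cite{Rey16} came close to the traditional form. His tableau is a tree, its labels are plain sets of formulas and its branches are built independently. Two differences remain. His LOOP and PRUNE rules inspect the branch above a node. Also, a branch can be exponentially long, and the tree doubly exponentially large.

Loop checks can be traded for an induction rule. However, the usual induction invariant lists a set of states of the tableau graph, and so has exponential size. This is unlikely to be an accident. If every unreachability statement about a Boolean transition system had a small Boolean inductive invariant, then PSPACE would collapse to $\Sigma^p_2$. So it may seem that an LTL proof has to be either very deep or very wide.

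We show that it need be neither. There are two results.

The first (Theorem~\ref{thm:tab}) is a sound and complete tableau for LTL with no loop check, no annotations and branches of polynomial length. Its only non-classical rule, JUMP, moves to the next time at which a given formula holds. As in K, a node may require several jumps, all of which must succeed. Labels are drawn from a closure set of polynomial size. This set is larger than the usual one, because the root carries an auxiliary valid formula along with the input.

The second (Theorem~\ref{thm:hilbert}) concerns the standard Hilbert system for LTL, which goes back to \cite{GPSS80}. Every valid formula has a proof of polynomial height in which each line has polynomially many distinct subformulas. If uniform substitution is among the rules, then the lines can have polynomial length. Such a proof can be written out on a blackboard of polynomial size, rubbing out lines when they are no longer needed.

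These are results about the structure of proofs. The polynomials have high degree, and we make no claim of practical speed.

Section~\ref{sec:other} discusses earlier work and Section~\ref{sec:synsem} fixes notation. Sections~\ref{sec:tab} and~\ref{sec:rules} present the tableau. The auxiliary formula is motivated in Section~\ref{sec:motiv} and defined in Section~\ref{sec:aux}. Soundness and completeness are proved in Sections~\ref{sec:sound} and~\ref{sec:complete}. Section~\ref{sec:complex} treats Hilbert-style proofs, Section~\ref{sec:compare} makes a comparison with Reynolds' tableau, and Section~\ref{sec:concl} concludes.

\section{Context and Other Approaches}
\label{sec:other}

\subsection{Tableaux and cyclic proofs}

Wolper's tableau \cite{Wol85} builds a graph of exponential size and then discards nodes. Schwendimann's \cite{Sch98} is tree-shaped, but passes information about unfulfilled eventualities back up the tree. Reynolds \cite{Rey16} removes that information by crossing a branch when it repeats a label without making progress. Cyclic sequent calculi, including the recent one of Lyon and Zenger \cite{LZ26}, also rely on recognising a repetition. All of these advance by one time step at a time.

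\subsection{Calculi with finite, well-founded proofs}

The Hilbert systems of \cite{GPSS80,Gol92,LP00} and Paech's sequent calculus \cite{Pae89} use induction with an arbitrary invariant. Br\"unnler and Steiner \cite{BS06} cut an infinitary rule down to exponentially many premises, using the small model property. Br\"unnler and Lange \cite{BL08} annotate a formula with a history of contexts. Gaintzarain et al.\ \cite{GHLNO09} write such a history into the until formula itself, which then grows along the branch. As far as we know, none of these systems has been shown to have proofs in which both the height and the size of lines are polynomial.

\subsection{Ideas that we borrow}

Halving a path, and the quantified Boolean formula for reachability, are due to Savitch \cite{Sav70} and to Stockmeyer and Meyer \cite{SM73}. Our jump operator is a variant of Kr\"oger's \emph{atnext} \cite{Kro84}. We thin out a sequence by comparing the bits of neighbouring entries and collapsing runs of equal entries. This is a simple form of deterministic coin tossing \cite{CV86}, as used on strings in \cite{MSU97}; see also \cite{Jez16}. Temporal formulas are known to be able to evaluate a quantified Boolean formula along a path that has been designed to list the assignments; see, for example, \cite{MS03}. Removing abbreviations by substitution follows \cite{CR79}, and the blackboard measure of proof space is that of \cite{ABRW02}.

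\subsection{What is new here?}

Savitch's method already gives a search of polynomial depth for LTL satisfiability. It does not give an LTL proof. It counts time steps and quantifies over states, and its correctness rests on shortening a model. None of these operations is available inside the logic.

Our contribution is to replace them by inferences about one arbitrary, unaltered sequence of states. The enumeration of assignments is extracted from whatever that sequence happens to contain.

\section{Syntax and Semantics}
\label{sec:synsem}

Formulas are built from atoms and $\top$ using $\neg$, $\wedge$, $X$ and $U$. We treat $\vee$, $\imp$, $\eqv$, $F\alpha=\top\U\alpha$ and $G\alpha=\neg F\neg\alpha$ as abbreviations. A model assigns a set of atoms to each time $t=0,1,2,\dots$. The formula $X\alpha$ holds at $t$ if $\alpha$ holds at $t+1$. The formula $\alpha\U\beta$ holds at $t$ if $\beta$ holds at some $t'\geq t$ and $\alpha$ holds throughout $[t,t')$. Satisfiability and validity are as usual. A time at which $\mu$ holds is called a \emph{$\mu$-time}.

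The \emph{length} of a formula is its number of symbols. Its \emph{size} is its number of distinct subformulas. Algorithms store each distinct subformula once.

We make much use of the abbreviation
\[
\jp{\mu}\alpha \;=\; X\bigl(\neg\mu\U(\mu\wedge\alpha)\bigr).
\]
It says that there is a $\mu$-time strictly in the future and that $\alpha$ holds at the first one. A formula of this shape is a \emph{jump formula}; it determines $\mu$ and $\alpha$ uniquely. For tuples of formulas $\bar\alpha$ and $\bar\beta$, we write $\jp{\mu}\bar\alpha$ for the tuple of all $\jp{\mu}\alpha_k$, and $\bar\alpha\equiv\bar\beta$ for $\bigwedge_k(\alpha_k\eqv\beta_k)$.

Fix a formula $\phi$ of size $n$. List its subformulas as $\bar x=(x_1,\dots,x_n)$, with $x_1=\phi$. A \emph{state} is a vector $\bar a\in\{0,1\}^n$. Let $T(\bar a,\bar b)$ be the conjunction of the following Boolean conditions:
\[
\begin{array}{ll}
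a_k & \mbox{if } x_k=\top,\\
a_k\eqv\neg a_i & \mbox{if } x_k=\neg x_i,\\
a_k\eqv(a_i\wedge a_j) & \mbox{if } x_k=x_i\wedge x_j,\\
a_k\eqv b_i & \mbox{if } x_k=Xx_i,\\
a_k\eqv(a_j\vee(a_i\wedge b_k)) & \mbox{if } x_k=x_i\U x_j.
\end{array}
\]
This is the edge relation of a graph on states. Write $\bar a\reach\bar b$ if there is a path from $\bar a$ to $\bar b$, and $\bar a\reachp\bar b$ if there is one with at least one edge.

The \emph{fairness conditions} $\gamma_0,\dots,\gamma_h$ are $\top$ together with $\neg x_k\vee x_j$ for each subformula $x_k=x_i\U x_j$. A state \emph{meets} the latter condition if $a_k=0$ or $a_j=1$. Every state meets $\top$. The following fact is standard \cite{SC85}.

\begin{lemma}
\label{lem:graph}
Suppose that some infinite path starts at a state with $a_1=1$ and meets each fairness condition infinitely often. Then $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
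Read the atoms true at time $t$ from the $t$th state of the path. By induction on $x_k$, the formula $x_k$ holds at $t$ iff that state has $a_k=1$. Only $x_k=x_i\U x_j$ needs comment. If $a_k=1$, then $T$ keeps $a_k$ and $a_i$ equal to $1$ until $a_j=1$, and fairness ensures that this happens. Conversely, if $x_k$ holds at $t$, then $T$ propagates $a_k=1$ back to $t$ from the time at which $x_j$ holds.
\end{proof}

\section{General Idea of the Tableau}
\label{sec:tab}

A tableau for $\phi$ is a tree whose nodes are labelled by sets of formulas. The root has the label $\{\phi,\Lambda\}$, where $\Lambda$ is the auxiliary formula for $\phi$ defined in Section~\ref{sec:aux}. The \emph{closure set} consists of the subformulas of $\phi$ and $\Lambda$ and their negations.

A tableau is \emph{finished} when every leaf is ticked or crossed. Success is then defined from the leaves up, as for modal tableaux. A ticked leaf is successful and a crossed leaf is not. A node expanded by a static rule is successful if \emph{some} child is. A node expanded by JUMP is successful if \emph{every} child is. The tableau is successful if its root is.

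Thus subtrees can be built independently, and each reports a single bit to its parent.

\section{Rules}
\label{sec:rules}

Let $\Gamma$ be the label of a node. There are four \emph{static} rules, which may be used in any order.

\medskip\noindent
{\bf [CONTRADICTION]} If $\Gamma$ contains $\neg\top$, or both $\alpha$ and $\neg\alpha$, then the node is a crossed leaf.

\smallskip\noindent
{\bf [$\neg\neg$]} If $\neg\neg\alpha\in\Gamma$ and $\alpha\notin\Gamma$, then there is one child, labelled $\Gamma\cup\{\alpha\}$.

\smallskip\noindent
{\bf [$\wedge$]} If $\alpha\wedge\beta\in\Gamma$ and $\{\alpha,\beta\}\not\subseteq\Gamma$, then there is one child, labelled $\Gamma\cup\{\alpha,\beta\}$.

\smallskip\noindent
{\bf [$\neg\wedge$]} If $\neg(\alpha\wedge\beta)\in\Gamma$ and neither $\neg\alpha$ nor $\neg\beta$ is in $\Gamma$, then there are two children, labelled $\Gamma\cup\{\neg\alpha\}$ and $\Gamma\cup\{\neg\beta\}$.

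\medskip
A label to which no static rule applies is \emph{poised}. A formula $\mu$ is \emph{active} in $\Gamma$ if $\jp{\mu}\alpha\in\Gamma$ for some $\alpha$.

\medskip\noindent
{\bf [JUMP]} If $\Gamma$ is poised, then for each active $\mu$ there is one child, labelled
\[
\Gamma^\mu=\{\alpha\mid\jp{\mu}\alpha\in\Gamma\}\cup\{\neg\alpha\mid\neg\jp{\mu}\alpha\in\Gamma\}.
\]
If no formula is active, then the node is a ticked leaf.

\medskip
There are no other rules. In particular, until formulas are never decomposed. Everything that we need to know about them is said by $\Lambda$.

\begin{theorem}
\label{thm:tab}
Let $\phi$ be an LTL formula of size $n$.
\begin{enumerate}
\item The formula $\Lambda$ is valid, has size $O(n^5)$ and is computable in polynomial time.
\item In any tableau for $\phi$, all labels are subsets of the closure set and all branches have $O(n^8)$ nodes.
\item Any finished tableau for $\phi$ is successful iff $\phi$ is satisfiable.
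\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:aux} to~\ref{sec:complete}.

\section{Comments and Motivation}
\label{sec:motiv}

With $\mu=\top$, JUMP is essentially the TRANSITION rule of \cite{Rey16}. For other $\mu$ it covers an unknown distance in one move. For example, $\{\jp{q}(p\wedge p'),\neg\jp{q}p\}$ jumps to $\{p\wedge p',\neg p\}$ and then fails, however far away the next $q$-time is.

By Lemma~\ref{lem:graph}, the heart of the matter is reachability. Suppose that we are told that the present state is $\bar a$ and some later state is $\bar b$, although there is no path from $\bar a$ to $\bar b$. We wish to expose the error with polynomially many jumps.

Imagine that time is marked like a ruler. Every time has a mark of level $0$, and each gap between consecutive marks of level $i+1$ is made of at least two, but not many, gaps of level $i$. Such a ruler has two uses.

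The first is \emph{halving}. If no path joins the states at the ends of a gap, then the same is true of one of its subgaps. By descending through the levels we soon find two adjacent times which violate $T$. This deals with any single gap. It is not enough, since we can afford only polynomially many levels, and $\bar b$ may be arbitrarily many top-level gaps away.

To cross those gaps we would like to use induction, with the invariant ``there is no path from here to $\bar b$''. This is a quantified Boolean formula about the state. The second use of the ruler is to \emph{evaluate} it. The first and last subgaps of a gap of level $i$ can stand for the two values of the $i$th quantified variable. A top-level gap then contains every assignment, and a small temporal formula can collect the results. So the invariant is expressible over exactly those distances that are too great for halving.

We still have to find the ruler. LTL cannot define ``every second time'' \cite{Wol83}, so the marks must come from the states themselves. If two neighbouring marks carry different states, then a bit on which they differ breaks the symmetry. If they carry the same state, then nothing breaks it, but the interval between them is irrelevant to reachability and one mark may be dropped. This last observation is the one behind Reynolds' PRUNE rule. Here it is used inside a formula, and no longer on the branch.

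\section{The Auxiliary Formula}
\label{sec:aux}

First we express reachability, as in \cite{Sav70,SM73}. Let $R_0(\bar a,\bar b)$ be $(\bar a\equiv\bar b)\vee T(\bar a,\bar b)$, and let $R_{l+1}(\bar a,\bar b)$ be
\[
\exists\bar c\,\forall\bar d\,\forall\bar e\,
\Bigl(\bigl((\bar d\equiv\bar a\wedge\bar e\equiv\bar c)\vee(\bar d\equiv\bar c\wedge\bar e\equiv\bar b)\bigr)\imp R_l(\bar d,\bar e)\Bigr).
\]
Then $R_l$ says that there is a path with at most $2^l$ edges. Putting $R_n$ in prenex form gives $m=3n^2$ quantifiers $Q_i\in\{\exists,\forall\}$ and a Boolean formula $\theta$ of size $O(n^2)$ such that
\begin{equation}
\label{eq:qbf}
\bar a\reach\bar b\quad\mbox{iff}\quad Q_my_m\cdots Q_1y_1\;\theta(\bar a,\bar b,y_1,\dots,y_m).
\end{equation}

In the next four subsections we fix a fairness condition $\gamma_g$ and build a formula $\Lambda_g$. The dependence of the ingredients on $g$ is left implicit.

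\subsection{A target which recurs}

Put $E^{(0)}=\gamma_g$, and for $k=1,\dots,n$ put
\[
r_k=GF(E^{(k-1)}\wedge x_k),\qquad E^{(k)}=E^{(k-1)}\wedge(x_k\eqv r_k).
\]
Let $E=E^{(n)}$. In any model the values of $\bar r$ are constant, and they spell out a state which meets $\gamma_g$ and occurs infinitely often. The formula $E$ says that we are at that state. Note that $\gamma_g$ and each $x_k\eqv r_k$ are conjuncts of $E$.

\subsection{The ruler}

We thin out the marks in $m$ \emph{rounds}, each of $2n+1$ \emph{phases}. Let $L=(2n+1)m$. Round $i$, for $1\leq i\leq m$, consists of the phases $j$ with $(2n+1)(i-1)\leq j<(2n+1)i$. Define
\[
M_0=\top,\qquad M_{j+1}=M_j\wedge(E\vee\neg D_j)\qquad(0\leq j<L),
\]
where, as $j$ runs through a round, the test $D_j$ runs through
\[
x_k\wedge\neg\jp{M_j}x_k\ \ (1\leq k\leq n),\qquad
\neg x_k\wedge\jp{M_j}x_k\ \ (1\leq k\leq n),\qquad
\bar x\equiv\jp{M_j}\bar x.
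\]
So phase $j$ removes the marks that pass its test, except at $E$-times. The marks of level $i$ are given by $K_i=M_{(2n+1)i}$. Write $K=K_m=M_L$.

The first use of the ruler rests on the formulas
\[
\HALVE_j\;=\;\bigl(\jp{M_{j+1}}\bar x\equiv\jp{M_j}\bar x\bigr)\vee\bigl(\jp{M_{j+1}}\bar x\equiv\jp{M_j}\jp{M_j}\bar x\bigr).
\]

\subsection{Evaluating the quantifiers}

Let $\bar z=\jp{K}\bar x$, the state at the next top-level mark. For $1\leq i\leq m$ put
\[
Y_i=\jp{K_{i-1}}K_i,\qquad J_i=K_{i-1}\wedge Y_i.
\]
Thus $Y_i$ holds in the last subgap of each gap of level $i$, and $J_i$ marks the start of that subgap. Define
\[
V_0=\theta(\bar z,\bar r,Y_1,\dots,Y_m),\qquad
V_i=\begin{cases}
V_{i-1}\vee\jp{J_i}V_{i-1}&\mbox{if }Q_i=\exists,\\
V_{i-1}\wedge\jp{J_i}V_{i-1}&\mbox{if }Q_i=\forall.
\end{cases}
\]
Let $\bar\pi_i$ be the tuple $(\bar z,\bar r,Y_{i+1},\dots,Y_m)$. The second use of the ruler rests on the formulas
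\[
\SPLIT_i\;=\;(K_i\wedge\neg E)\imp\bigl(\neg Y_i\wedge\jp{J_i}(J_i\wedge\neg E)\wedge(\bar\pi_i\equiv\jp{J_i}\bar\pi_i)\bigr).
\]

\subsection{The induction}

We place these facts under the jumps at which they will be needed:
\begin{align*}
A_0&=T(\bar x,\jp{\top}\bar x), & A_{j+1}&=\HALVE_j\wedge A_j\wedge\jp{M_j}A_j,\\
S_0&=\top, & S_i&=\SPLIT_i\wedge S_{i-1}\wedge\jp{J_i}S_{i-1}.
\end{align*}
Then put
\begin{align*}
H&=A_L\wedge S_m\wedge\jp{K}\bigl(K\wedge(A_L\wedge S_m)\bigr)\wedge(\bar r\equiv\jp{K}\bar r),\\
P&=E\vee V_m,\\
B&=K\wedge\neg P\wedge\jp{K}P,\\
\Lambda_g&=H\wedge\bigl(\jp{K}P\vee\jp{B}(B\wedge H)\bigr).
\end{align*}
The last conjunct of $\Lambda_g$ is an induction principle. If $P$ is false at the next top-level mark, then somewhere it changes from false to true between consecutive top-level marks.

\subsection{The whole formula}

Now write $E_g$ and $\bar r_g$ for the $E$ and $\bar r$ built from $\gamma_g$. Reading $g+1$ modulo $h+1$, define
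\[
\Lambda=\Lambda_0\wedge\bigwedge_{g=0}^{h}\Bigl(\jp{E_g}(E_g\wedge\Lambda_{g+1})\wedge(\bar r_g\equiv\jp{E_g}\bar r_g)\wedge(\bar r_{g+1}\equiv\jp{E_g}\bar r_{g+1})\Bigr).
\]

For each $g$ there are $O(n^3)$ phases, each adding $O(n)$ subformulas, and $O(n^2)$ rounds, each adding a further $O(n^2)$. Since $h\leq n$, the size of $\Lambda$ is $O(n^5)$, and the definitions compute it in polynomial time. The nesting depth of $X$ is at most $n$ in $\bar x$, $\bar r$ and $E$. Each phase, each round and the final assembly add only a constant to it. So in $\Lambda$ it is $O(n^3)$.

\section{Proof of Correctness: Termination and Soundness}
\label{sec:sound}

As in \cite{Rey16}, soundness means that a successful tableau yields a model, and completeness is the converse. We deal with termination first.

\begin{lemma}[Termination]
\label{lem:term}
All labels are subsets of the closure set, and all branches have $O(n^8)$ nodes.
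\end{lemma}

\begin{proof}
Each rule introduces only subformulas and negated subformulas. A child produced by a static rule has a strictly larger label, so there are $O(n^5)$ static steps in a row. Static rules do not increase the greatest nesting depth of $X$ in a label, and JUMP decreases it. So a branch has $O(n^3)$ jumps.
\end{proof}

Now fix a successful tableau for $\phi$. We first extract from it an ordinary modal model, in which the different jumps are unrelated to each other.

Call a successful node with a poised label a \emph{world}. From any successful node $v$ we can follow successful children, through static rules only, to a world $v^*$. The label of $v^*$ includes that of $v$. Let $w_0$ be the world obtained in this way from the root. If $\mu$ is active at a world $w$ and $v$ is the corresponding child, then $v$ is successful, and we put $w\cdot\mu=v^*$. For other $\mu$, $w\cdot\mu$ is undefined.

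Define $w\Vdash\alpha$ by induction on $\alpha$. The clauses for $\top$, $\neg$ and $\wedge$ are classical. Put $w\Vdash\jp{\mu}\alpha$ iff $w\cdot\mu$ is defined and $w\cdot\mu\Vdash\alpha$. Any remaining formula (an atom, an until formula, or an $X$ formula which is not a jump formula) is true at $w$ iff it is in the label of $w$.

\begin{lemma}[truth lemma]
\label{lem:truth}
If $\alpha$ is in the label of a world $w$, then $w\Vdash\alpha$. If $\neg\alpha$ is in that label, then $w\nVdash\alpha$.
\end{lemma}

\begin{proof}
We prove both claims together by induction on $\alpha$. For $\top$ and for the formulas evaluated by membership, use the fact that CONTRADICTION does not apply. For negations and conjunctions, use the fact that the other static rules do not apply.

Let $\alpha=\jp{\mu}\beta$. If $\alpha$ is in the label, then $w\cdot\mu$ is defined and has $\beta$ in its label. If $\neg\alpha$ is in the label, then either $w\cdot\mu$ is undefined or it has $\neg\beta$ in its label. In each case the claim follows from the definition and the induction hypothesis.
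\end{proof}

Write $\alpha(w)\in\{0,1\}$ for the truth value of $\alpha$ at $w$, and similarly for tuples. We will repeatedly use one observation. If $w\Vdash\jp{\mu}\beta$ for \emph{some} $\beta$, then $w\cdot\mu$ is defined, and so $(\jp{\mu}\alpha)(w)=\alpha(w\cdot\mu)$ for \emph{every} $\alpha$.

\begin{lemma}[halving]
\label{lem:halve}
If $w\Vdash A_j$, then $\bar x(w)\reachp(\jp{M_j}\bar x)(w)$.
\end{lemma}

\begin{proof}
For $j=0$, the formula $A_0$ says that the two states are joined by an edge.

Suppose that $w\Vdash A_{j+1}$. Then $w'=w\cdot M_j$ is defined, and $A_j$ is true at both $w$ and $w'$. Using the induction hypothesis twice,
\[
\bar x(w)\;\reachp\;(\jp{M_j}\bar x)(w)\;=\;\bar x(w')\;\reachp\;(\jp{M_j}\bar x)(w')\;=\;(\jp{M_j}\jp{M_j}\bar x)(w).
\]
By $\HALVE_j$, the state $(\jp{M_{j+1}}\bar x)(w)$ is one of the two states reached here.
\end{proof}

\begin{lemma}[evaluation]
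\label{lem:eval}
If $w\Vdash S_i\wedge K_i\wedge\neg E$, then $V_i(w)$ is the truth value of
\[
Q_iy_i\cdots Q_1y_1\;\theta\bigl(\bar z(w),\bar r(w),y_1,\dots,y_i,Y_{i+1}(w),\dots,Y_m(w)\bigr).
\]
In particular, if $w\Vdash S_m\wedge K\wedge\neg E$, then $w\Vdash V_m$ iff $\bar z(w)\reach\bar r(w)$.
\end{lemma}

\begin{proof}
For $i=0$ this is the definition of $V_0$.

Let $i>0$. Since $S_i$ is true at $w$, the world $w'=w\cdot J_i$ is defined, and $S_{i-1}$ is true at both $w$ and $w'$. By $\SPLIT_i$,
\[
Y_i(w)=0,\qquad w'\Vdash K_{i-1}\wedge Y_i\wedge\neg E,\qquad\bar\pi_i(w')=\bar\pi_i(w).
\]
Also $w\Vdash K_{i-1}$, because $K_{i-1}$ is a conjunct of $K_i$. So the induction hypothesis applies at both worlds. It shows that $V_{i-1}(w)$ and $V_{i-1}(w')$ are the values of the displayed formula with $Q_iy_i$ removed and with $y_i$ set to $0$ and $1$ respectively. The definition of $V_i$ combines these two values as $Q_i$ requires.

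The last sentence follows from~(\ref{eq:qbf}).
\end{proof}

\begin{lemma}[induction]
\label{lem:ind}
If $w\Vdash\Lambda_g$, then $\bar x(w)\reachp\bar r_g(w)$.
\end{lemma}

\begin{proof}
We drop the index $g$, and first show that for every world $u$,
\begin{equation}
\label{eq:claim}
u\Vdash H\wedge\jp{K}P\quad\mbox{implies}\quad\bar z(u)\reach\bar r(u).
\end{equation}
Let $v=u\cdot K$. Then $K$, $A_L$, $S_m$ and $P$ are true at $v$. Moreover $\bar x(v)=\bar z(u)$ and $\bar r(v)=\bar r(u)$. If $v\Vdash E$, then $\bar x(v)=\bar r(v)$ and we are done. Otherwise $v\Vdash V_m$, and Lemmas~\ref{lem:halve} and~\ref{lem:eval} give $\bar x(v)\reachp\bar z(v)\reach\bar r(v)$. This proves~(\ref{eq:claim}).

Next, no world $u$ satisfies $B\wedge H$. At such a world, (\ref{eq:claim}) would give $\bar z(u)\reach\bar r(u)$. But $u$ would also satisfy $S_m\wedge K\wedge\neg E\wedge\neg V_m$, contradicting Lemma~\ref{lem:eval}.

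Hence $\jp{B}(B\wedge H)$ is false at $w$, and so $w\Vdash H\wedge\jp{K}P$. Lemma~\ref{lem:halve} and~(\ref{eq:claim}) now give $\bar x(w)\reachp\bar z(w)\reach\bar r(w)$.
\end{proof}

\begin{lemma}[Soundness]
\label{lem:sound}
If $\phi$ has a successful tableau, then $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:truth}, both $\phi$ and $\Lambda$ are true at $w_0$. Put $\bar b_g=\bar r_g(w_0)$. Lemma~\ref{lem:ind} gives $\bar x(w_0)\reachp\bar b_0$.

For each $g$, the world $u=w_0\cdot E_g$ satisfies $E_g\wedge\Lambda_{g+1}$, and it has $\bar r_g(u)=\bar b_g$ and $\bar r_{g+1}(u)=\bar b_{g+1}$. From $E_g$ we see that $\bar x(u)=\bar b_g$ and that this state meets $\gamma_g$. From Lemma~\ref{lem:ind} we get $\bar b_g\reachp\bar b_{g+1}$. Thus
\[
\bar x(w_0)\reachp\bar b_0\reachp\bar b_1\reachp\cdots\reachp\bar b_h\reachp\bar b_0.
\]
Going round the cycle for ever gives a path to which Lemma~\ref{lem:graph} applies.
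\end{proof}

\section{Proof of Completeness}
\label{sec:complete}

The main task is to show that $\Lambda$ is valid. We show more: it has a short derivation from finitely many principles that do not depend on $\phi$. This will be needed in Section~\ref{sec:complex}.

A \emph{pattern} is a rule $\alpha_1,\dots,\alpha_s\;/\;\beta$, with $s\geq0$, such that $G\alpha_1\wedge\dots\wedge G\alpha_s\imp\beta$ is valid. A \emph{step} is a substitution instance of a pattern. Steps preserve validity. In the next lemma, Greek letters which are not defined to be abbreviations stand for atoms.

\begin{lemma}
\label{lem:patterns}
The following are patterns.
\begin{enumerate}
\item[(P1)] $GF\varepsilon,\ \varepsilon\imp\mu\;/\;GF\mu$;\quad
$GF\mu,\ \alpha\;/\;\jp{\mu}\alpha\wedge\jp{\mu}(\mu\wedge\alpha)$;\\
$GF\mu\;/\;GF\alpha\eqv\jp{\mu}GF\alpha$.

\item[(P2)] $/\;GF\top$;\quad $/\;GF(\neg(\alpha\U\beta)\vee\beta)$;\quad
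$GF\varepsilon\;/\;GF\bigl(\varepsilon\wedge(\alpha\eqv GF(\varepsilon\wedge\alpha))\bigr)$.

\item[(P3)] With $\delta$ either $\beta\wedge\neg\jp{\mu}\beta$ or $\neg\beta\wedge\jp{\mu}\beta$, and $\nu=\mu\wedge(\varepsilon\vee\neg\delta)$:
\[
GF\nu\;/\;\bigl(\jp{\mu}\nu\imp(\jp{\nu}\alpha\eqv\jp{\mu}\alpha)\bigr)\wedge\bigl(\neg\jp{\mu}\nu\imp(\jp{\nu}\alpha\eqv\jp{\mu}\jp{\mu}\alpha)\bigr).
\]

\item[(P4)] With $\nu=\mu\wedge(\varepsilon\vee\neg\delta)$:\quad
$GF\nu,\ \delta\imp(\alpha\eqv\jp{\mu}\alpha)\;/\;\jp{\nu}\alpha\eqv\jp{\mu}\alpha$.

\item[(P5)] $\nu\imp\mu,\ \mu\imp\kappa\;/\;\jp{\kappa}\nu\imp(\jp{\mu}\alpha\eqv\jp{\kappa}\alpha)$.

\item[(P6)] With $\lambda=\kappa\wedge\jp{\kappa}\nu$:\quad $GF\nu,\ \nu\imp\kappa\;/\;GF\lambda$;\quad and
\[
GF\nu,\ \nu\imp\kappa,\ \rho\imp\nu\;/\;\neg\jp{\kappa}\nu\imp\bigl(\jp{\lambda}(\lambda\wedge\neg\rho)\wedge(\jp{\rho}\alpha\eqv\jp{\lambda}\jp{\rho}\alpha)\bigr).
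\]

\item[(P7)] With $\eta=\varepsilon\vee\beta$ and $\xi=\kappa\wedge\neg\eta\wedge\jp{\kappa}\eta$:
\[
GF\varepsilon,\ \varepsilon\imp\kappa,\ \alpha\;/\;\jp{\kappa}\eta\vee\jp{\xi}(\xi\wedge\alpha).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the premises hold from time $t$ onwards. We check the conclusion at $t$.

(P1) is immediate, since $GF\alpha$ has the same value at all times.

(P2) Any time at which $\alpha\U\beta$ holds is at or before a $\beta$-time. This gives the second rule. For the third, if $\varepsilon\wedge\alpha$ holds infinitely often, then those times are witnesses. Otherwise $\varepsilon\wedge\neg\alpha$ holds infinitely often, and those times are witnesses.

(P3) Let $t_1<t_2<\cdots$ be the $\mu$-times after $t$. The next $\nu$-time is among them. If it is not $t_1$, then $\delta$ holds at $t_1$. The value of $\beta$ at $t_2$ then makes $\delta$ false there, so the next $\nu$-time is $t_2$.

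(P4) With the same notation, let $t_k$ be the next $\nu$-time. Then $\delta$ holds at $t_1,\dots,t_{k-1}$, so $\alpha$ has the same value at all of $t_1,\dots,t_k$.

(P5) If the next $\kappa$-time is a $\nu$-time, then it is also the next $\mu$-time.

(P6) If $t'<t''$ are $\nu$-times from $t$ onwards, then $\lambda$ holds at the last $\kappa$-time in $[t',t'')$. This gives the first rule.

For the second, suppose $\neg\jp{\kappa}\nu$ at $t$, and let $t'$ be the next $\nu$-time. There is a $\kappa$-time strictly between $t$ and $t'$. Let $u$ be the last one. Then $\lambda$ holds at $u$. No $\nu$-time lies in $(t,u]$, so $\lambda$ holds nowhere in $(t,u)$, and $u$ is the next $\lambda$-time. No $\rho$-time lies in $(t,u]$ either. Hence $\rho$ is false at $u$, and $\jp{\rho}\alpha$ has the same value at $t$ and at $u$.

(P7) Let $t_1<t_2<\cdots$ be the $\kappa$-times after $t$. One of them is an $\varepsilon$-time, so there is a least $k$ such that $\eta$ holds at $t_k$. If $k=1$, then $\jp{\kappa}\eta$ holds at $t$. Otherwise $\xi$ holds at $t_{k-1}$, so there is a next $\xi$-time, and $\xi\wedge\alpha$ holds there.
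\end{proof}

\begin{lemma}
\label{lem:derive}
There is a finite set of patterns, independent of $\phi$, from which $\Lambda$ can be derived by a sequence of polynomially many steps, with lines of polynomial size. In particular, $\Lambda$ is valid.
\end{lemma}

\begin{proof}
Besides (P1)--(P7), we use finitely many propositional patterns. They chain implications, argue by cases, and form or take apart a conjunction one conjunct at a time, possibly under a hypothesis. Each conjunct of $A_0$ is an instance of one of
\[
\top,\qquad\alpha\eqv\alpha,\qquad X\alpha\eqv\jp{\top}\alpha,\qquad
(\alpha\U\beta)\eqv\bigl(\beta\vee(\alpha\wedge\jp{\top}(\alpha\U\beta))\bigr),
\]
and we add these as patterns with no premises.

Fix $g$. From (P2) we get $GFE$ in $n+1$ steps. Propositional steps give $E\imp M_j$ for every $j$, and $M_{j'}\imp M_j$ whenever $j\leq j'$. So (P1) gives $GFM_j$.

To derive $\HALVE_j$, take $\mu=M_j$, $\varepsilon=E$ and $\nu=M_{j+1}$, and let $\alpha$ be each $x_k$ in turn. Use (P4) in the last phase of a round, and (P3) in the other phases. Then collect the $n$ equivalences. In (P3) the case distinction on $\jp{\mu}\nu$ is the same for all $k$, so this yields $\HALVE_j$.

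To derive $\SPLIT_i$, first work under the hypothesis $K_i\wedge\neg E\wedge Y_i$. For each phase $j$ of round $i$, the implication $K_i\imp M_{j+1}$ gives $\neg D_j$. Also (P5), with $\kappa=K_{i-1}$, $\mu=M_j$ and $\nu=K_i$, gives
\[
\jp{M_j}x_k\eqv\jp{K_{i-1}}x_k\qquad(1\leq k\leq n).
\]
The failure of the two tests on $x_k$ therefore gives $x_k\eqv\jp{K_{i-1}}x_k$. As this holds for every $k$, we obtain $\bar x\equiv\jp{M_j}\bar x$ for the last phase $j$ of the round. That formula is $D_j$, a contradiction. So we have derived
\[
(K_i\wedge\neg E)\imp\neg Y_i.
\]
Now use (P6) with $\kappa=K_{i-1}$ and $\nu=K_i$, so that $\lambda=J_i$. It gives $GFJ_i$. Under the hypothesis $\neg Y_i$, the choice $\rho=E$ gives $\jp{J_i}(J_i\wedge\neg E)$. The choices $\rho=K_l$, for $i\leq l\leq m$, give the required equivalences for $\bar z$ and $Y_{i+1},\dots,Y_m$. The equivalences for $\bar r$ come from (P1). This completes $\SPLIT_i$.

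By (P1) we now obtain each $A_j$, each $S_i$, and $H$. Then (P7), with $\varepsilon=E$, $\beta=V_m$, $\kappa=K$ and $\alpha=H$, gives the last conjunct of $\Lambda_g$. Once this is done for every $g$, (P1) gives the remaining conjuncts of $\Lambda$.

All indices range over sets of polynomial size, and each choice of indices costs polynomially many steps. Each line is built from subformulas of $\Lambda$ with polynomially many further connectives.
\end{proof}

\begin{lemma}[Completeness]
\label{lem:complete}
If $\phi$ is satisfiable, then every finished tableau for $\phi$ is successful.
\end{lemma}

\begin{proof}
The root label is satisfiable, since $\Lambda$ is valid. We show, from the leaves up, that every node with a satisfiable label $\Gamma$ is successful. Such a node is not crossed. If it is expanded by a static rule, then some child has a satisfiable label. If JUMP is used, take a model and a time at which $\Gamma$ holds. For each active $\mu$ there is a next $\mu$-time, and $\Gamma^\mu$ holds there. So all children have satisfiable labels.
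\end{proof}

Theorem~\ref{thm:tab} follows from the count in Section~\ref{sec:aux} and Lemmas~\ref{lem:term}, \ref{lem:sound}, \ref{lem:derive} and~\ref{lem:complete}.

\section{Complexity and Hilbert-style Proofs}
\label{sec:complex}

By Theorem~\ref{thm:tab}, a tableau has at most $2^{n^{O(1)}}$ nodes. Plain depth-first search, storing the whole of the current branch, decides satisfiability in polynomial space.

Since every rule is a local inference, a failed tableau can also be turned into an axiomatic proof. Let $\mathcal H$ be any sound and complete Hilbert system for LTL with finitely many axiom schemata and schematic rules, among them modus ponens and generalisation (from $\alpha$ infer $G\alpha$). We view proofs as trees of formulas, called \emph{lines}.

\begin{theorem}
\label{thm:hilbert}
There is a polynomial $p$ such that every valid LTL formula of length $l$ has
\begin{enumerate}
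\item[(a)] a proof in $\mathcal H$ of height at most $p(l)$, in which every line has size at most $p(l)$; and
\item[(b)] a proof in $\mathcal H$ together with the rule of uniform substitution, of height at most $p(l)$, in which every line has length at most $p(l)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to give derivations by steps from a fixed finite set of patterns, with substitution also allowed in (b). To see this, fix for each pattern an $\mathcal H$-proof of $G\alpha_1\imp(\cdots\imp(G\alpha_s\imp\beta))$. A step can be replaced by an instance of that proof, $s$ generalisations and $s$ uses of modus ponens. Height, size of lines and length of lines grow by at most a constant factor.

Let $\psi$ be valid and put $\phi=\neg\psi$. Let $\Sigma$ consist of the subformulas of $\phi$ and of the lines in Lemma~\ref{lem:derive}, together with their negations. This set has polynomially many members and includes the closure set. For an atom $\alpha\in\Sigma$ put $q_\alpha=\alpha$. For every other $\alpha\in\Sigma$ take a fresh atom $q_\alpha$, with a \emph{definition} that mirrors the main connective of $\alpha$, such as $q_{\beta U\gamma}\eqv(q_\beta\U q_\gamma)$.

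We first derive $\psi$ using the definitions as extra premises, in polynomial height and with lines of polynomial length.

\emph{The auxiliary formula.} Flatten each pattern of Lemma~\ref{lem:derive} as follows. Name each of its non-atomic subformulas by a new atom, add the definitions of these atoms as premises, and replace the original premises and conclusion by their names. The result is again a pattern. Using the flattened patterns, we derive $q_\alpha$ for each line $\alpha$ in Lemma~\ref{lem:derive}, and finally $q_\Lambda$.

\emph{The tableau.} Take a finished tableau for $\phi$. It is not successful. Starting at the root, keep all children at static nodes and one unsuccessful child at each JUMP node. This leaves a tree of polynomial height, all of whose leaves are crossed. For a label $\Gamma$, let $C_\Gamma$ be the conjunction of the $q_\alpha$ with $\alpha\in\Gamma$. We derive $\neg C_\Gamma$ at each node of this tree, working from the leaves up.

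For the static rules we use whichever of the following is relevant:
\[
\begin{array}{c}
\neg q_{\neg\top},\qquad\neg(q_\alpha\wedge q_{\neg\alpha}),\qquad q_{\neg\neg\alpha}\imp q_\alpha,\\[2pt]
q_{\alpha\wedge\beta}\imp(q_\alpha\wedge q_\beta),\qquad q_{\neg(\alpha\wedge\beta)}\imp(q_{\neg\alpha}\vee q_{\neg\beta}).
\end{array}
\]
Each follows in one step from boundedly many definitions. Taking $C_\Gamma$ apart and assembling the children's conjunctions then gives $\neg C_\Gamma$ in polynomially many propositional steps.

For a JUMP to $\Gamma^\mu$, the definitions similarly give
\[
q_{\jp{\mu}\alpha}\imp\bigl(\jp{q_\mu}q_\alpha\wedge\jp{q_\mu}\top\bigr)
\quad\mbox{and}\quad
\bigl(q_{\neg\jp{\mu}\alpha}\wedge\jp{q_\mu}\top\bigr)\imp\jp{q_\mu}q_{\neg\alpha}.
\]
As $\mu$ is active, we obtain $C_\Gamma\imp\jp{q_\mu}q_\beta$ for every $\beta\in\Gamma^\mu$. The valid schema $(\jp{\mu}\alpha\wedge\jp{\mu}\beta)\imp\jp{\mu}(\alpha\wedge\beta)$ combines these into $C_\Gamma\imp\jp{q_\mu}C_{\Gamma^\mu}$. Applying the pattern $\neg\alpha\;/\;\neg\jp{\mu}\alpha$ to $\neg C_{\Gamma^\mu}$ then yields $\neg C_\Gamma$.

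Each node adds polynomially many steps to the height. At the root we have $\neg(q_\phi\wedge q_\Lambda)$, and hence $\neg q_\phi$. One step for each subformula $\alpha$ of $\phi$ gives $q_\alpha\eqv\alpha$. So we reach $\neg\phi$, and then $\psi$.

It remains to remove the definitions.

For (a), replace every $q_\alpha$ by $\alpha$ throughout the derivation. Steps remain steps, and each definition becomes an instance of $\alpha\eqv\alpha$. The size of a line grows by at most $|\Sigma|$.

For (b), let $W$ be the conjunction of $\top$ and all the definitions, bracketed to the left, with subformulas defined before the formulas containing them. Replace each line $\alpha$ by $GW\imp\alpha$. If $\alpha_1,\dots,\alpha_s\;/\;\beta$ is a pattern, then so is
\[
G\delta\imp\alpha_1,\ \dots,\ G\delta\imp\alpha_s\;/\;G\delta\imp\beta,
\]
because $G\delta$ implies $GG\delta$. For each definition $d$, the formula $GW\imp d$ is derivable in polynomially many steps. So we have a derivation of $GW\imp\psi$ with no extra premises.

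Write $W=W'\wedge(q\eqv\eta)$. The atom $q$ does not occur in $W'$, $\eta$ or $\psi$. Substituting $\eta$ for $q$ gives $G(W'\wedge(\eta\eqv\eta))\imp\psi$, and one step gives $GW'\imp\psi$. Repeating this for each definition leaves $G\top\imp\psi$, and hence $\psi$. All these lines have polynomial length.
\end{proof}

A proof tree of height $d$ can be written out depth-first while keeping only $O(d)$ lines at a time. So Theorem~\ref{thm:hilbert} gives proofs in polynomial space, with subformulas shared in case (a) and with formulas written in full in case (b).

Two natural strengthenings of the theorem are unlikely. Proofs of polynomial total size would give $\mathrm{NP}=\mathrm{PSPACE}$. The same theorem for the branching time logic CTL would give $\mathrm{PSPACE}=\mathrm{EXPTIME}$, because one can search in polynomial space for a proof with the stated bounds, and validity for CTL is EXPTIME-complete \cite{FL79,EH85}.

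\section{Comparisons with the Reynolds Tableau}
\label{sec:compare}

That tree-shaped tableaux can be doubly exponential is well known, and is noted in \cite{Rey16}. For comparison with Theorem~\ref{thm:tab} we record a simple instance. Let
\[
\phi_k=\bigwedge_{i=1}^k\neg c_i\;\wedge\;
G\bigwedge_{i=1}^k\Bigl(Xc_i\eqv\neg\bigl(c_i\eqv\textstyle\bigwedge_{l<i}c_l\bigr)\Bigr)\;\wedge\;
G(p\vee q)\;\wedge\;G\neg(c_1\wedge\dots\wedge c_k),
\]
where the abbreviations are read as primitive symbols, as in \cite{Rey16}. This formula has length $O(k^2)$. It is unsatisfiable, since it describes a binary counter which never reaches its greatest value.

\begin{proposition}
Every finished tableau for $\phi_k$ in the system of \cite{Rey16} has at least $2^{2^k-1}$ branches with at least $2^k-1$ TRANSITION steps each.
\end{proposition}

\begin{proof}
Choose $p$ or $q$ for each time $t<2^k-1$. At time $t$, give the $c_i$ the binary digits of $t$ and the $Xc_i$ those of $t+1$. Regard $p$, $q$, the three $G$ formulas and their $X$ versions as true. Follow the branch which takes the chosen disjunct of $p\vee q$, and which otherwise takes a child whose formulas are all true under this valuation.

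No contradiction appears at these times, and no label is empty. The poised label at time $t$ contains a literal for each $c_i$, and these literals spell out $t$. So no such label includes one from another time, and none of LOOP, PRUNE and PRUNE$_0$ applies. The branch therefore makes $2^k-1$ transitions. The formula $p\vee q$ is decomposed at every time, so different choices give different branches.
\end{proof}

On the same formulas our branches have length polynomial in $k$.

Reynolds' tableau keeps two advantages. It uses only the usual closure set, and one ticked branch is enough to show satisfiability. The second feature is unlikely to be compatible with short branches. If satisfiability were always witnessed by a single branch of polynomial size, checkable in polynomial time, then $\mathrm{NP}=\mathrm{PSPACE}$. This is why JUMP branches conjunctively.

\section{Conclusion}
\label{sec:concl}

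Once its closure set is enlarged polynomially, LTL has a tableau of the same form as that for K, with local rules, plain labels and branches of polynomial length. As a result, its standard axiomatisation has polynomial-space proofs, provided that subformulas are shared or substitution is allowed. A large induction invariant need never be written down, because a small temporal formula can compute it from the passage of time.

Several questions remain open. We do not know whether lines of polynomial length and polynomial height can be achieved together without substitution. We have not tried to lower the exponents, and it would be interesting to see whether a few jumps, chosen to suit the input, can help a practical reasoner. Finally, the linear time $\mu$-calculus is also in PSPACE, and one may ask whether its axiomatisation has polynomial-space proofs too.

\end{document}
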